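# Generalized cost bin packing with bundles: the approximation threshold is 2 under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

Epstein and Levin gave an APTAS for variable sized bin packing in which every bin size has an arbitrary cost. We show that, under the Exponential Time Hypothesis (ETH), this result cannot be extended to bins that are sold in bundles: no polynomial time algorithm has an asymptotic approximation ratio below 2. Ratios below $2-\varepsilon$ are excluded even if all bundles have the same cost and each contains only $O(1/\varepsilon^2)$ different bin sizes.

We match this bound with a polynomial time $(2+\varepsilon)$-approximation algorithm for every fixed $\varepsilon>0$. The algorithm also applies if the cost of a bin is any efficiently computable function of its contents that does not increase when items are removed or replaced by smaller ones. In that model we exclude asymptotic ratios below 2 unless P = NP. The previous lower and upper bounds for polynomial time in that model were $3/2$ and $O(\log\log n)$.

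## 1 Introduction

In GENERALIZED COST VARIABLE SIZED BIN PACKING (GCVS), items are packed into bins of several types. Each type has a size and a cost, which are unrelated, and the total cost is to be minimized. Epstein and Levin [4] designed an APTAS for this problem, extending the schemes for identical bins [6] and for costs equal to sizes [10]. They later obtained an AFPTAS [5]. A constant additive error is impossible unless P = NP, even for identical bins [11]. The guarantee of [4] can therefore improve only in its lower order term. We ask how far its cost model can be widened.

The model of [4] allows arbitrary prices, but assumes that every bin can be bought separately. Storage media are often sold in packs, and a truck is hired with all its compartments. This suggests the following problem.

There are $n$ items of sizes $1\ge s_1\ge\dots\ge s_n>0$, and a list of *bundle types*. A type consists of an explicit list of bins, with sizes in $(0,1]$, and a cost in $(0,1]$. Any number of bundles of each type may be bought, and every item fits into some bin. The goal is to pack the items into the bins of a cheapest collection of bundles. We call this problem GCVS WITH BUNDLES. If every bundle is a single bin, it is GCVS.

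We also consider an abstract model due to Eisenbrand, Kakimura, Rothvoß and Sanità [3]. For a set $S$ of items, let $p_S(i)=|S\cap\{1,\dots,i\}|$. We say that $S$ *dominates* $S'$ if $p_{S'}(i)\le p_S(i)$ for all $i$. Equivalently, $S'$ results from $S$ by removing items and replacing items by ones of larger index.

In MONOTONE BIN PACKING, called set covering with ordered replacement (for a total order) in [3], every set has a cost $c(S)\in[0,1]\cup\{\infty\}$ that can be evaluated in polynomial time. Singletons have finite cost, $c(\emptyset)=0$, and $c(S')\le c(S)$ whenever $S$ dominates $S'$. The goal is a cheapest partition of the items.

For this model, it is shown in [3] that asymptotic ratios below $3/2$ are NP-hard to achieve, and that ratio 2 is achievable in time $n^{O(\log n)}$. The same paper shows that the configuration linear program has integrality gap $\Theta(\log\log n)$. This gives a polynomial time $O(\log\log n)$-approximation whenever that program can be solved approximately. The hard instances of [3] may have exponentially many maximal feasible sets, so they give no lower bound for explicitly listed bundles.

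The *asymptotic approximation ratio* of an algorithm is the infimum of the numbers $R$ such that its cost is at most $R\cdot\mathrm{OPT}$ on all inputs whose optimal cost $\mathrm{OPT}$ is sufficiently large. All algorithms in this paper are deterministic.

**Outline.** Our main result is that, under ETH, GCVS WITH BUNDLES has no polynomial time algorithm of asymptotic ratio below 2 (Theorem 7). Section 2 prepares the source problem, and Section 3 explains the reduction. The reduction is built in Sections 4 and 5 and analyzed in Section 6. There we also raise the NP-hardness bound for MONOTONE BIN PACKING from $3/2$ to 2 (Theorem 8).

We then show that both bounds are tight. Section 7 gives a bicriteria scheme for covering programs with $d$ constraints, whose running time is singly exponential in $d$. Section 8 uses it with $d=O(\log n)$ to obtain a polynomial time $(2+\varepsilon)$-approximation for both problems, for every fixed $\varepsilon>0$ (Theorem 14).

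We take three ideas from [3]: separating parts of an instance by rapidly growing multiplicities, arguing through the counts $p_S(i)$, and buying a rounded solution twice. The halving recursion in Section 7 follows an idea of Jansen and Rohwedder [8]. The main new ingredients are the gadget of Section 4 and the adaptive choice of precision in Section 7.

## 2 Some reductions

A *binary CSP* consists of $k$ variables over an alphabet of size $N$, and a list of constraints on pairs of variables. We write $f$ for a computable function, which may change between occurrences. An algorithm is *FPT* if its running time is $f(k)$ times a polynomial in the input size.

The Parameterized Inapproximability Hypothesis (PIH) [9] states that there is a constant $\delta_0>0$ for which no FPT algorithm distinguishes the following two cases:

- *yes-instances*, which are satisfiable;
- *no-instances*, in which every assignment violates at least a $\delta_0$ fraction of the constraints.

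Guruswami, Lin, Ren, Sun and Wu [7] proved that ETH implies PIH. Our lower bound uses only PIH.

We also use the standard degree reduction of [12], in the form of [2, Lemma 4.1]. In polynomial time it transforms a binary CSP into one over the same alphabet in which every variable occurs in at most $\Delta$ constraints. It preserves satisfiability. The number of constraints grows by at most a constant factor, and the minimum fraction of violated constraints decreases by at most a constant factor. These factors and $\Delta$ are absolute constants.

Fix $\varepsilon\in(0,1)$ and a constant $K_0\ge2$. The next lemma is a standard amplification by dispersers. Two partial assignments are *consistent* if they agree on their common variables.

**Lemma 1** *There are $\tau=O(1/\varepsilon)$ and an FPT algorithm that transforms a binary CSP into sets of variables $V_1,\dots,V_K$, called groups, and a set of assignments to each group, called its labels. The alphabet is unchanged, and the following properties hold.*

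1. *We have $K_0\le K\le f(k)$ and $1\le|V_g|\le2\tau$, and every variable belongs to at most $\Delta\tau$ groups.*
2. *For a yes-instance, all $K$ groups can be given pairwise consistent labels.*
3. *For a no-instance, fewer than $\varepsilon K$ groups can be given pairwise consistent labels.*

**Proof.** If a pair of variables carries a fraction $\varphi$ of the constraints, replace them by $\lceil\varphi k^2\rceil$ copies of their conjunction. At most $2k^2$ constraints remain, and the gap is at least $\delta_0/2$. Apply the degree reduction, and take disjoint copies until there are $K\ge K_0$ constraints. The resulting gap is at least an absolute constant $\delta>0$.

Let $\tau=\lceil2/(\delta\varepsilon)\rceil$, and draw $\tau$ independent random permutations of $\{1,\dots,K\}$. Let $E_g$ be the set of images of $g$. For fixed sets $J,U$ with $|J|\ge\varepsilon K$ and $|U|\le(1-\delta)K$, the probability that $\bigcup_{g\in J}E_g\subseteq U$ is at most $(1-\delta)^{\tau\varepsilon K}\le e^{-2K}$. There are at most $4^K$ pairs $J,U$. Hence some choice of permutations avoids all these events, and we find one by exhaustive search.

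Let $V_g$ consist of the variables of the constraints indexed by $E_g$. Its labels are the assignments that satisfy these constraints. The first two properties are immediate. Consistent labels for at least $\varepsilon K$ groups would satisfy more than $(1-\delta)K$ constraints, which proves the third. ■

We may assume that every group has a label, since otherwise the CSP is unsatisfiable.

## 3 Outline of the construction

Every label becomes a bundle type of cost 1. The items force a cheap solution to buy at least one bundle for each group. They also force any two groups for which exactly one bundle is bought to have consistent labels. By Lemma 1, the optimal cost is then either $K$ or almost $2K$.

Consistency is checked by gadgets, each of which compares two symbols of the alphabet. The difficulty is that a solution may buy almost $K$ additional bundles, whose bins could help in all gadgets at once. We therefore make each gadget's items much smaller and much more numerous than those of the previous one. Its items do not fit into the bins of later gadgets, and only a small fraction of them fit into the bins of earlier gadgets.

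Each gadget must thus work even after a small fraction of its items is deleted. The reciprocals of these fractions multiply over the gadgets. A tolerance of $1/N$ would lead to $N^{f(k)}$ items, which is too many. Our gadget writes a symbol as $t$ digits and tolerates a fraction of order $N^{-1/t}$, with a constant that depends only on $t$. Taking $t$ to be the number of gadgets gives $f(k)\cdot N$ items.

## 4 The comparison gadget

Let $t,D\ge2$ and $M\ge1$ be integers, and let $H=(2t)^{t+2}$. For a position $j\in\{1,\dots,t\}$ and a digit $x\in\{0,\dots,D-1\}$, define
$$z(j,x)=(2t)^j+\frac{x}{(t+1)D^j}.$$
For $v\in\{0,\dots,D-1\}^t$, let $z(v)=\sum_j z(j,v_j)$. We order these vectors lexicographically, so $z(v)$ is strictly increasing in $v$.

For every pair $(j,x)$, the gadget has $M$ *positive* items of size $H+z(j,x)$ and $M$ *negative* items of size $H-z(j,x)$. Its bins depend on two vectors $v,v'$. They are

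- $M$ *left* bins of size $tH+z(v)$,
- $M$ *right* bins of size $tH-z(v')$, and
- $Mt(D-1)$ *middle* bins of size $2H$.

Sizes are normalized in the next section. Let $Z=(2t)^t+1$. Then $z(j,x)<Z$ and $H>(2t+1)Z$. Hence all item sizes lie in $(H/2,2H)$, and all bin sizes are below $(t+1)H$. Moreover, $(t+1)(H-Z)>t(H+Z)$, so a bin holds at most $t$ items of the gadget.

**Lemma 2** *If $v=v'$, then all items of the gadget can be packed into its bins.*

**Proof.** Every left bin receives one positive item $(j,v_j)$ for each $j$. Every right bin receives the corresponding negative items. The other items form $Mt(D-1)$ pairs of total size $2H$. ■

**Lemma 3** *Let $C_t=(t+1)^t(1+2tH)$. If $v<v'$, then every packing of items of the gadget into its bins leaves at least $M/C_t$ items unpacked.*

**Proof.** Suppose that $e_0$ items are unpacked. We repeatedly discard bins together with their contents. We maintain a number $e$ that bounds both the number of discarded bins and the number of items that are unpacked or discarded.

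The *coarse size* of an item or a bin is the integer obtained by replacing each $z(j,x)$ by $(2t)^j$. It differs from the true size by less than $1/(t+1)$. Since a bin holds at most $t$ items, its coarse load is at most its coarse size.

The coarse sizes of the items and those of the bins both sum to $2MtDH$. Thus at most $2He_0$ bins have a coarse load smaller than their coarse size. We discard these bins and set $e=(1+2tH)e_0$.

Consider a remaining bin with $\nu$ items, including $a_j$ positive and $b_j$ negative items of position $j$. Let $(\nu_0,\chi)$ be $(t,1)$, $(t,-1)$ or $(2,0)$ for a left, right or middle bin, respectively. Then
$$(\nu-\nu_0)(2t)^{t+2}+\sum_{j=1}^t(a_j-b_j-\chi)(2t)^j=0 .$$
All coefficients have absolute value less than $2t$, so all of them vanish. We conclude the following.

- A left bin holds exactly one positive item of each position, and their digits form a vector that is at most $v$.
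- A right bin holds exactly one negative item of each position, and their digits form a vector that is at least $v'$.
- A middle bin holds a positive item $(j,x)$ and a negative item $(j,x')$ with $x\le x'$.

Let $j^*$ be the first position where $v$ and $v'$ differ. We perform steps $j=1,\dots,j^*$. The invariant before step $j$ is that, in every remaining left or right bin, the digits in positions before $j$ agree with $v$. Consequently, the digit in position $j$ is at most $v_j$ in a left bin, and at least $v'_j\ge v_j$ in a right bin.

In step $j$, give a positive item $(j,x)$ the charge $\operatorname{sgn}(x-v_j)$, and a negative item $(j,x)$ the opposite charge. Items of other positions have charge zero. The total charge of all items is zero, so the total charge in the remaining bins is at least $-e$. Each of these bins has a non-positive integer charge. Hence at most $e$ of them have a negative charge. We discard those bins and multiply $e$ by $t+1$.

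If $j<j^*$, this establishes the invariant for step $j+1$. In step $j^*$, every remaining right bin has charge $-1$ and is discarded. At the end, therefore, $M\le e\le C_te_0$. ■

The essential point is that $C_t$ does not depend on $D$.

## 5 The main construction

Apply Lemma 1. A *test* is an ordered triple $(g,h,x)$, where $g,h$ are groups and $x\in V_g\cap V_h$. We allow $g=h$. Let $t$ be the number of tests, so $2\le t\le f(k)$, and number the tests by $\gamma=1,\dots,t$. Define
$$D=\max\{2,\lceil N^{1/t}\rceil\},\qquad \Lambda=2(t+1),\qquad F=2Kt^2\Lambda^tC_t,\qquad M_\gamma=(FD)^{\gamma-1}.$$
We identify the symbols of the alphabet with distinct vectors in $\{0,\dots,D-1\}^t$.

Test $\gamma$ uses the gadget with parameters $t,D,M_\gamma$, with all sizes multiplied by $\Lambda^{-\gamma}/((t+1)H)$. Its items and bins are then smaller than $\Lambda^{-\gamma}$, and its items are larger than $\Lambda^{-\gamma-1}$. The input consists of the items of all the tests.

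For every group $g$ and every label $\ell$ of $g$, there is a bundle type of cost 1. It contains the following bins.

- For every test $(g,h,x)$, it contains the left bins of that test for $v=\ell(x)$, and all its middle bins.
- For every test $(h,g,x)$, it contains the right bins of that test for $v'=\ell(x)$.

**Lemma 4** *The construction is FPT, and every bundle contains at most $6\Delta\tau^2$ different bin sizes.*

**Proof.** Since $D^t\le2^tN$, the number of items is
$$n=\sum_{\gamma=1}^t2tDM_\gamma\le2t^2F^tD^t\le2t^2(2F)^tN=f(k)\cdot N .$$
There are at most $KN^{2\tau}$ types. A type has at most $(2+t(D-1))M_\gamma\le tDM_\gamma$ bins of test $\gamma$, and thus at most $n$ bins. Every size is a rational number with $f(k)+O(\log N)$ bits.

A group is the first entry of at most $2\Delta\tau^2$ tests, each contributing at most two sizes. It is the second entry of at most $2\Delta\tau^2$ tests, each contributing one size. ■

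## 6 Analysis

**Lemma 5** *In a solution with fewer than $2K$ bundles, for every $\gamma$, fewer than $M_\gamma/C_t$ items of test $\gamma$ are packed into bins of other tests.*

**Proof.** The bins of later tests are too small for these items. This proves the claim for $\gamma=1$. For $\gamma>1$, the solution has fewer than $2Kt^2DM_{\gamma-1}$ bins of earlier tests. Each has size below $\Lambda^{-1}$, and so holds at most $\Lambda^t$ items of test $\gamma$. Finally, $2Kt^2DM_{\gamma-1}\Lambda^t=M_\gamma/C_t$. ■

**Lemma 6** *For a yes-instance, $\mathrm{OPT}=K$. For a no-instance, $\mathrm{OPT}>(2-\varepsilon)K$.*

**Proof.** For a yes-instance, buy the bundles of $K$ pairwise consistent labels. Every test then has the bins of a gadget with $v=v'$, and Lemma 2 gives $\mathrm{OPT}\le K$.

Now consider any instance and any solution with fewer than $2K$ bundles. Every group $g$ has a test $(g,g,x)$, whose bins occur only in bundles of $g$. By Lemma 5, the solution buys at least one such bundle. In particular, $\mathrm{OPT}\ge K$.

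Call a group *single* if exactly one of its bundles is bought. Let $g\ne h$ be single groups, let $x\in V_g\cap V_h$, and let $v,v'$ be the values that their labels give to $x$. The bins of test $(g,h,x)$ in the solution are exactly those of the gadget for $v,v'$. Lemmas 3 and 5 imply $v\ge v'$. The test $(h,g,x)$ gives $v'\ge v$.

The labels of the single groups are therefore pairwise consistent. For a no-instance, fewer than $\varepsilon K$ groups are single, and the solution has more than $2K-\varepsilon K$ bundles. ■

**Theorem 7** *Assume ETH, or just PIH. For every $\varepsilon\in(0,1)$, no polynomial time algorithm for* GCVS WITH BUNDLES *has an asymptotic approximation ratio below $2-\varepsilon$. This holds even if all costs are 1 and every bundle contains $O(1/\varepsilon^2)$ different bin sizes.*

**Proof.** Given such an algorithm, choose $K_0\ge 2$ so that its cost is at most $(2-\varepsilon)\mathrm{OPT}$ whenever $\mathrm{OPT}\ge K_0$. By Lemma 6, its cost on our input is at most $(2-\varepsilon)K$ for a yes-instance and larger for a no-instance. By Lemma 4, this distinguishes the two cases by an FPT algorithm. ■

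For MONOTONE BIN PACKING, a simpler gadget suffices and gives NP-hardness. We use the levels from the proof of [3, Theorem 8]. The change is that a feasible set takes part in many levels, and every two groups share a level.

**Theorem 8** *Unless P = NP, no polynomial time algorithm for* MONOTONE BIN PACKING *has an asymptotic approximation ratio below 2. This holds even if every non-empty set costs 1 or $\infty$.*

**Proof.** Take an instance of PARTITION with integers $A\ge a_1\ge\dots\ge a_m>0$ of sum $2A$, and let $a_{m+1}=0$. Fix a constant $K\ge2$, and number the unordered pairs of $\{1,\dots,K\}$ by $\gamma=1,2,\dots$.

Let $M_\gamma=(4Km)^\gamma$ and $\theta_\gamma=m\sum_{\gamma'<\gamma}M_{\gamma'}$, so that $2K\theta_\gamma<M_\gamma$. Level $\gamma$ consists of the $mM_\gamma$ items that follow the first $\theta_\gamma$ items. It is divided into $m$ consecutive classes of $M_\gamma$ items each. For a set $S$ and $0\le i\le m$, define
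$$\ell_{\gamma,i}(S)=\left\lceil\frac{p_S(\theta_\gamma+iM_\gamma)-\theta_\gamma}{M_\gamma}\right\rceil,\qquad W_\gamma(S)=\sum_{i=1}^m(a_i-a_{i+1})\,\ell_{\gamma,i}(S).$$
As a function of $i$, the value $\ell_{\gamma,i}(S)$ starts at zero and has increments in $\{0,1\}$. Hence $W_\gamma(S)$ is the sum of $a_i$ over the indices where it increases.

A non-empty set $S$ costs 1 if it has an *owner* $g\in\{1,\dots,K\}$. This means that $W_\gamma(S)\le A$ for the pairs $\gamma$ that contain $g$, and $W_\gamma(S)=0$ for all other pairs. Other non-empty sets cost $\infty$. This cost is monotone, computable in polynomial time, and finite on singletons.

Suppose that a partition exists. For every pair $\{g,h\}$, give the classes indexed by one side of the partition to $g$, and the other classes of that level to $h$. We obtain $K$ sets of cost 1.

Next, consider any solution with at most $2K$ sets, and fix an owner for each set. Summing over its sets gives $\sum_S\ell_{\gamma,i}(S)\ge i-2K\theta_\gamma/M_\gamma>i-1$. By integrality this sum is at least $i$, so $\sum_SW_\gamma(S)\ge2A$. Every pair therefore owns at least two sets, which implies $\mathrm{OPT}\ge K$.

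If no partition exists, then $W_\gamma(S)<A$ for all sets of the solution, so every pair owns at least three sets. Either every $g$ owns at least two sets, or some $g$ owns $j\le1$ sets and all others own at least $3-j$. In each case there are at least $2K-1$ sets.

It is thus NP-hard to distinguish $\mathrm{OPT}=K$ from $\mathrm{OPT}\ge2K-1$, for every constant $K\ge 2$. ■

## 7 Covering with few constraints

We turn to the upper bound. The notation of Sections 2–6 is not used again. We write $y^+=\max\{y,0\}$, and $\mathbf 1$ for the all-ones vector.

We are given non-negative rational vectors in dimension $d$, a non-negative cost for each, and an integer $K\ge1$. Suppose that some multiset of at most $K$ of these vectors has cost $C$ and sum at least $\mathbf 1$. We seek a multiset of cost at most $(1+\varepsilon)C$ and sum at least $(1-\varepsilon)\mathbf 1$, where $\varepsilon\le1/2$ is a power of 2.

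Rounding all entries to multiples of $\varepsilon/K$ gives a dynamic program with $(K/\varepsilon)^{O(d)}$ states. A scheme with running time $2^{(d/\varepsilon)^{O(d)}}$ times a polynomial is known for more general integer programs [1]. Neither bound is polynomial for $K=n$ and $d=\Theta(\log n)$. We show that $O(\log(1/\varepsilon))$ bits per coordinate suffice on average.

Let $\delta=\varepsilon^2/1024$, $h=\lfloor\log_2K\rfloor$ and $L=d+h+1$. For an integer $\sigma\ge0$, let $\eta_\sigma=\delta2^{-\sigma}$, and let $G_\sigma$ be the set of multiples of $\eta_\sigma^3$ in $[0,1/\eta_\sigma]$.

A *target* is a vector $2^{-j}y$, where $j\in\{0,\dots,h+1\}$ and $y_i\in G_{\sigma_i}$ for some $\sigma_1,\dots,\sigma_d$ of sum at most $4L$. Since $|G_\sigma|\le2\cdot16^\sigma/\delta^4$, the number of targets is at most
$$(h+2)\,2^{4L+d}\,16^{4L}\,(2/\delta^4)^d=(1/\varepsilon)^{O(d)}K^{O(1)}.$$

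**The algorithm.** We keep a table indexed by the targets and the input vectors. A filled entry stores a multiset of input vectors whose sum is at least its index, with multiplicities written in binary. Initially, the zero target stores the empty set, and each non-zero input vector stores itself.

In each round, we consider every target $v$ and every two filled entries $v',v''$ of the previous round's table with $v\le v'+v''$. The sum of their multisets is stored for $v$, unless $v$ already has one that is no more expensive. After $K+(h+1)d$ rounds, we return the entry of $(1-\varepsilon)\mathbf 1$.

**A random tree.** The rest of this section is used only in the analysis. Index the members of the assumed solution by $k$, and let $c_k$ be their costs. Let $\pi_k=2^{-j_k}$ be the smallest power of 2 that is at least $\max\{c_k/C,1/K\}$, reading $0/0$ as 0. Then
$$0\le j_k\le h,\qquad c_k\le C\pi_k,\qquad \sum_k\pi_k\le4 .$$
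Decrease the entries of these vectors so that every coordinate sums to exactly 1. Then round each entry of the $k$-th vector down to a multiple of $\delta\pi_k$, and call the result $x_k$. Every coordinate of $\sum_kx_k$ lies in $[1-4\delta,1]$.

Each $k$ independently chooses a uniformly random binary string $\omega_k$ of length $j_k$. We view the strings of length at most $h+1$ as the nodes of a binary tree. For a node $w$, let $A_w$ be the set of $k$ such that $w$ is a prefix of $\omega_k$. Let $X_w\subseteq A_w$ be the set of $k$ with $\omega_k=w$.

Fix a coordinate and omit it from the notation. For $w$ of length $j$, define
$$\mu_w=2^j\sum_{k\in A_w}x_k,\qquad Q_w=2^j\sum_{k\in X_w}x_k,\qquad D_w=2^j\Big(\sum_{k\in A_{w0}}x_k-\sum_{k\in A_{w1}}x_k\Big).$$
Then $\mu_{wb}=\mu_w-Q_w+(-1)^bD_w$ for $b\in\{0,1\}$. Every term $2^jx_k$ of $Q_w$ is a multiple of $\delta$.

We define an estimate $Y_w$ of $\mu_w$ and a *stage* $\sigma_w$, starting from $Y=1-\varepsilon$ and $\sigma=0$ at the root. Suppose that $\sigma_w=\sigma$. Let $\widehat D_w$ be $D_w$ rounded towards zero to a multiple of $\eta_\sigma^3$, and put
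$$Y_{wb}=Y_w-Q_w+(-1)^b\widehat D_w .$$
The number $(-1)^b(D_w-\widehat D_w)$ is the *error* of the edge from $w$ to $wb$, and it belongs to stage $\sigma$. We set $\sigma_{wb}=\sigma$ if both of the following conditions hold, and $\sigma_{wb}=\sigma+1$ otherwise.

- We have $\mu_{wb}\le1/\eta_\sigma$.
- The errors of stage $\sigma$ on the path from the root to $wb$ have a sum of absolute value at most $\eta_\sigma$.

**Lemma 9** *For every node $w$, we have $Y_w\le\mu_w$ and $Y_w^+\in G_{\sigma_w}$.*

**Proof.** On any path from the root, the errors of stage $\sigma$ have a sum of absolute value at most $\eta_\sigma+\eta_\sigma^3\le2\eta_\sigma$. The sum of all errors on the path is therefore at least $-4\delta$. The difference $\mu_w-Y_w$ equals this sum plus its value at the root, which is at least $\varepsilon-4\delta\ge4\delta$. Thus $Y_w\le\mu_w$.

Since $\mu_{wb}\le2\mu_w$, induction gives $\mu_w\le1/\eta_{\sigma_w}$. Induction also shows that $Y_w$ is a multiple of $\eta_{\sigma_w}^3$. ■

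**Lemma 10** *In every coordinate, $\mathbb E\big[\sum_k\pi_k\sigma_{\omega_k}\big]\le\varepsilon$.*

**Proof.** Let $w_0,\dots,w_{h+1}$ be a uniformly random path from the root, independent of the strings $\omega_k$. We first show that for every $u>0$,
$$\sum_{j=0}^h\mathbb E\min\{D_{w_j}^2,u^2\}\le4u.\tag{1}$$
Fix $w$ of length $j$ and condition on $A_w$. Then $D_w$ is a sum of the terms $\pm2^jx_k$, for $k\in A_w\setminus X_w$, with independent fair signs. The conditional expectation of $\min\{D_w^2,u^2\}$ is thus at most
$$\min\Big\{\sum_{k\in A_w}4^jx_k^2,\;u^2\Big\}\le\sum_{k\in A_w}\min\{4^jx_k^2,u^2\}.$$
Since $\Pr[k\in A_w]\le2^{-j}$, the left side of (1) is at most $\sum_k\sum_j\min\{2^jx_k^2,2^{-j}u^2\}$. For $x_k>0$, split the inner sum at $2^j=u/x_k$. Each of the two geometric series is at most $2ux_k$, which proves (1).

Let $\sigma^*$ be the stage of $w_{h+1}$, and let $Z_\sigma$ be the sum of the errors of stage $\sigma$ on the path. If $\sigma^*>\sigma$, then either $\max_j\mu_{w_j}>1/\eta_\sigma$ or $|Z_\sigma|>\eta_\sigma$.

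Given the strings, $\mu_{w_j}$ is a non-negative supermartingale whose initial value is at most 1. By the maximal inequality, the first event has probability at most $\eta_\sigma$.

Given the strings, $Z_\sigma$ is a sum of martingale differences, the $j$-th of which has absolute value at most $\min\{|D_{w_j}|,\eta_\sigma^3\}$. By (1), $\mathbb EZ_\sigma^2\le4\eta_\sigma^3$. The second event thus has probability at most $4\eta_\sigma$. We obtain
$$\mathbb E[(\sigma^*)^2]=\sum_{\sigma\ge0}(2\sigma+1)\Pr[\sigma^*>\sigma]\le5\delta\sum_{\sigma\ge0}(2\sigma+1)2^{-\sigma}=30\delta .$$

Let $N$ be the number of $k$ for which $\omega_k$ lies on the path. Given the path, $N$ is a sum of independent indicators with means $\pi_k$, so $\mathbb EN^2\le4+16=20$. Given the strings, $\omega_k$ lies on the path with probability $\pi_k$, and in that case $\sigma_{\omega_k}\le\sigma^*$. By the Cauchy–Schwarz inequality,
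$$\mathbb E\Big[\sum_k\pi_k\sigma_{\omega_k}\Big]\le\mathbb E[N\sigma^*]\le\sqrt{600\delta}\le\varepsilon .\qquad■$$

**Theorem 11** *If some multiset of at most $K$ input vectors has cost $C$ and sum at least $\mathbf 1$, then the algorithm returns a multiset of cost at most $(1+\varepsilon)C$ and sum at least $(1-\varepsilon)\mathbf 1$. Its running time is $(1/\varepsilon)^{O(d)}$ times a polynomial in $K$ and the input size.*

**Proof.** Multiplicities at most double in a round, so the running time follows from the number of targets. It remains to show that the entry of $(1-\varepsilon)\mathbf 1$ is filled at the claimed cost.

We now write the coordinate $i$ explicitly. By Lemma 10, we can fix strings for which
$$\sum_k\pi_k\sum_{i=1}^d\sigma_{\omega_k}(i)\le\varepsilon d.\tag{2}$$
At some nodes the stages may have a sum that is too large for one target. There we divide the coordinates into blocks, and pay for each block separately.

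The *weight* of a set $R$ of coordinates at $w$ is $\sum_{i\in R}\sigma_w(i)$. We define a partition $P_w$ of the coordinates into blocks of weight at most $3L$. The root has a single block. A child starts from the partition of its parent, in which each block now has weight at most $3L+d\le4L$. While a block has weight above $3L$, we split it into two blocks of weight at least $L$. This is possible because every stage is at most $h+1\le L$.

Weights do not decrease along a path. Hence either $P_w$ has one block, or all its blocks have weight at least $L\ge d$. In both cases,
$$|P_w|\le1+\frac1d\sum_{i=1}^d\sigma_w(i).\tag{3}$$

For $w$ of length $j$, let $T(w,R)$ be the vector that equals $2^{-j}Y_w^+$ on $R$ and zero elsewhere. By Lemma 9, it is a target whenever $R$ has weight at most $4L$ at $w$. It is zero if $j=h+1$, since then $\mu_w=0$.

For $j\le h$ and $R\in P_w$, we derive $T(w,R)$ by steps of the algorithm, using the identity
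$$2^{-j}Y_w=\sum_{k\in X_w}x_k+2^{-j-1}Y_{w0}+2^{-j-1}Y_{w1}.$$

1. Subtract the vectors $x_k$, $k\in X_w$, from $T(w,R)$ one at a time, taking positive parts. The intermediate vectors are targets, because the entries of $2^jx_k$ are multiples of $\delta$. Each step uses one copy of the input vector from which $x_k$ was obtained.
2. The remaining target is at most $T(w0,R)+T(w1,R)$.
3. Each $T(wb,R)$ is the sum of the targets $T(wb,R')$ over the blocks $R'\subseteq R$ of $P_{wb}$. The partial sums are targets as well, so this takes at most $d-1$ steps.

Applied from the root, this gives a derivation of $(1-\varepsilon)\mathbf 1$ of depth at most $K+(h+1)d$. The algorithm's output is no more expensive than this derivation. The $k$-th vector is used $|P_{\omega_k}|$ times, so by (2) and (3) the cost is
$$\sum_kc_k|P_{\omega_k}|\le C+\frac Cd\sum_k\pi_k\sum_i\sigma_{\omega_k}(i)\le(1+\varepsilon)C.\qquad■$$

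## 8 The matching algorithm

Let $\lambda=1.01$ and $\kappa=1.95$. Define $n_1=1$ and $n_{q+1}=\lfloor\lambda n_q\rfloor+1$. The terms $n_1,\dots,n_d$ that are at most $n$ are called *checkpoints*, and $d=O(\log n)$. For $1\le i\le n$, let $\langle i\rangle$ be the largest checkpoint not exceeding $i$, and let $\langle0\rangle=0$. Then $\langle i\rangle\ge i/\lambda$.

**Lemma 12** *In polynomial time one can list a family of candidate sets such that every set $S$ of items dominates a candidate $S'$ with $p_{S'}(n_q)\ge p_S(n_q)/\lambda$ for all $q$.*

**Proof.** Consider the non-decreasing sequences $y_1,\dots,y_d$ with $y_q\in\{0,n_1,\dots,n_q\}$. There are at most $\binom{2d}{d}\le4^d$ of them. For each sequence, the function
$$i\mapsto\max_q\big(y_q-(n_q-i)^+\big)^+$$
vanishes at zero and has increments in $\{0,1\}$. It therefore equals $p_{S'}$ for a set $S'$, which we list.

Given $S$, take $y_q=\langle p_S(n_q)\rangle$. Then $p_{S'}(n_q)\ge y_q\ge p_S(n_q)/\lambda$. Since $p_S(i)\ge p_S(n_q)-(n_q-i)^+$ for all $i$ and $q$, the set $S$ dominates $S'$. ■

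Deciding whether a given set fits into a bundle is NP-hard. The following approximation is sufficient, because its loss $\kappa$ is strictly smaller than 2.

**Lemma 13** *There is a polynomial time procedure that receives a set $S$ and a bundle, and either fails or packs into the bundle a set $T\subseteq S$ with $p_T(i)\ge p_S(i)/\kappa$ for all $i$. It does not fail if $S$ can be packed into the bundle.*

**Proof.** If $|S|\le3$, we use exhaustive search. Otherwise, set aside the first three items of $S$, and let $y_1\ge\dots\ge y_m$ be the others. The set $T$ consists of the first three items and the *selected* items $y_{\lceil\kappa\ell\rceil}$, for integers $1\le\ell\le m/\kappa$. Among the first $p\ge3$ items of $S$, it contains $3+\lfloor(p-3)/\kappa\rfloor\ge p/\kappa$ items.

Try every feasible placement of the first three items. For each placement, regard the remaining room in a bin as its size, and sort the bins by non-decreasing size. Then pack the selected items by First Fit, in non-increasing order of size. We show that this succeeds if the placement extends to a packing of $S$.

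Suppose that it first fails on $y_{\lceil\kappa a\rceil}$, and scale so that this item has size 1. Let $P$ be the set of selected items already packed, and let $U=\{y_1,\dots,y_{\lceil\kappa a\rceil}\}$. For any positive non-decreasing weight function $g$ of the size,
$$g(U)\ge\int_0^{\kappa a}g(y_{\lceil z\rceil})\,dz\ge\kappa\sum_{\ell=1}^ag(y_{\lceil\kappa\ell\rceil})>\kappa\,g(P).\tag{4}$$

Every bin of size $b\ge1$ has a First Fit load above $b-1$, and in particular is non-empty. Call a bin *critical* if its size is at least 2 and its load is below 2. Such a bin holds exactly one item. Let $x^*$ be the size of the item in the last critical bin, or let $x^*=2$ if there is none.

By the order of the bins, every critical bin has size below $x^*+1$. Every earlier critical bin was already non-empty when the item of the last one was packed, since otherwise that item would have fitted there. Hence every critical bin holds an item of size at least $x^*$.

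Define $g(x)=x+0.2$ for $x<x^*$ and $g(x)=x+0.3$ for $x\ge x^*$. For $x\ge1$ we have $g(x)\le1.3x$. Fix a packing of $U$ into the bins. Bins of size below 1 contain no item of $U$. For a bin of size $b\ge1$, let $U'$ be its contents in this packing, and $P'$ its contents under First Fit. There are three cases.

- The load $\ell$ of $P'$ is at least 2. Then $b<\ell+1\le1.5\ell$, so $g(U')\le1.3b\le\kappa\ell\le\kappa g(P')$.
- We have $b<2$. Then $U'$ has at most one item, so $g(U')\le2.3\le1.2\kappa\le\kappa g(P')$.
- The bin is critical and holds an item of size $x\ge x^*$. Since $b<x^*+1<3$, the set $U'$ consists of at most one item, or of two items smaller than $x^*$. Hence $g(U')\le b+0.4\le x+1.4\le\kappa(x+0.3)=\kappa g(P')$.

Summing over the bins gives $g(U)\le\kappa g(P)$, which contradicts (4). ■

**Theorem 14** *For every $\varepsilon\in(0,1/2]$, both* GCVS WITH BUNDLES *and* MONOTONE BIN PACKING *have an algorithm whose cost is at most $(2+\varepsilon)\mathrm{OPT}$ on every input. Its running time is $n^{O(\log(1/\varepsilon))}$ times a polynomial in the input size.*

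**Proof.** We first form a list of sets with prices. For MONOTONE BIN PACKING, we list the candidates of finite cost, each priced at its cost. For bundles, we apply Lemma 13 to every candidate and every type. Each returned set is listed with its packing, and priced at the cost of the type.

Consider an optimal solution, which partitions the items into at most $n$ sets, each placed in one bin or one bundle. By Lemmas 12 and 13, for each such set $S$ there is a listed set $T$ of no greater price with $p_T(n_q)\ge p_S(n_q)/(\kappa\lambda)$ for all $q$.

Associate with each listed set $T$ the vector $(\kappa\lambda\,p_T(n_q)/n_q)_{q=1}^d$. Then some multiset of at most $n$ of these vectors has cost at most $\mathrm{OPT}$ and sum at least $\mathbf 1$.

Let $\varepsilon'$ be the largest power of 2 not exceeding $\min\{\varepsilon/2,1/256\}$. Apply Theorem 11 with $\varepsilon'$ and $K=n$, and take every returned set twice. The resulting multiset $\mathcal T$ has price at most $(2+\varepsilon)\mathrm{OPT}$. For every $i$,
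$$\sum_{T\in\mathcal T}p_T(i)\ge\sum_{T\in\mathcal T}p_T(\langle i\rangle)\ge\frac{2(1-\varepsilon')}{\kappa\lambda^2}\,i\ge i,$$
because $\kappa\lambda^2<1.99<2(1-\varepsilon')$. The sum on the left remains at least $i$ if multiplicities above $n$ are reduced to $n$.

Sort all occurrences of items in $\mathcal T$ by index. The $i$-th occurrence has index at most $i$. Replace it by item $i$, for $i=1,\dots,n$, and delete the other occurrences. Every item now occurs once, and each new set is dominated by the set from which it came. We therefore obtain a feasible solution whose cost is at most the price of $\mathcal T$.

The running time follows from $(1/\varepsilon')^{O(d)}=n^{O(\log(1/\varepsilon))}$. ■

## 9 Concluding remarks

By Theorems 7, 8 and 14, the infimum of the ratios achievable in polynomial time is 2, in both the absolute and the asymptotic sense. This holds under ETH for GCVS WITH BUNDLES, and under P ≠ NP for MONOTONE BIN PACKING.

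The lower bound for bundles persists if the cost of a bundle equals its total size. In the construction of Section 5, every bundle has total size below $n$. Add $n\Lambda^{t+1}$ equal bins to it so that its total size becomes $n$, and then divide all sizes by $n$. The added bins are too small for any item, and every bundle now has total size 1 and cost 1. Under ETH, the scheme of Murgolo [10] therefore cannot be extended to bundles either.

Theorem 7 excludes an APTAS once a bundle may contain a sufficiently large constant number of different bin sizes. We do not know the smallest such number. We also leave open whether the ratio 2 itself can be attained in polynomial time.

## References

[1] H. Brinkop, H. Chen, L. Chen, K. Jansen, and G. Zhang. Approximation algorithms for integer programming with resource augmentation. arXiv:2512.24302.

[2] I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 54(3), Article 12, 2007.

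[3] F. Eisenbrand, N. Kakimura, T. Rothvoß, and L. Sanità. Set covering with ordered replacement: Additive and multiplicative gaps. In *Proc. IPCO*, 2011. arXiv:1012.3295.

[4] L. Epstein and A. Levin. An APTAS for generalized cost variable-sized bin packing. *SIAM Journal on Computing*, 38(1):411–428, 2008.

[5] L. Epstein and A. Levin. An AFPTAS for variable sized bin packing with general activation costs. *Journal of Computer and System Sciences*, 84:79–96, 2017.

[6] W. Fernandez de la Vega and G. S. Lueker. Bin packing can be solved within $1+\varepsilon$ in linear time. *Combinatorica*, 1:349–355, 1981.

[7] V. Guruswami, B. Lin, X. Ren, Y. Sun, and K. Wu. Parameterized inapproximability hypothesis under ETH. In *Proc. STOC*, 2024. arXiv:2311.16587.

[8] K. Jansen and L. Rohwedder. On integer programming, discrepancy, and convolution. *Mathematics of Operations Research*, 48(3), 2023.

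[9] D. Lokshtanov, M. S. Ramanujan, S. Saurabh, and M. Zehavi. Parameterized complexity and approximability of directed odd cycle transversal. In *Proc. SODA*, 2020.

[10] F. D. Murgolo. An efficient approximation scheme for variable-sized bin packing. *SIAM Journal on Computing*, 16(1):149–161, 1987.

[11] OpenAI. Additive hardness and unbounded configuration gaps in bin packing. Preprint, github.com/openai/math, 2026.

[12] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43(3):425–440, 1991.
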